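# How Much Can Entity-Level Adaptivity Save? Tight Exponents for Reproducing a Fraud-Scoring Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rev2 scores the users of a rating network by averaging many runs with different smoothing weights. AdaptFD replaces this graph-level ensemble by one run that adapts to each entity. It is much faster, but computes different scores. We determine how much adaptivity can save when the scores must be preserved to within $\varepsilon$. We use the FairJudge form of Rev2, averaged uniformly over $d\le4$ of its smoothing weights, and charge a message-passing algorithm its number of iterations times its message length. Up to logarithmic factors and an arbitrarily small loss in the exponent, the worst-case cost is $\varepsilon^{-d/2}$ for deterministic algorithms, $\varepsilon^{-2d/(d+3)}$ for the best ensemble tailored to the network, and $\varepsilon^{-2d/(d+4)}$ for randomized entity-level algorithms. With all four weights, the exponents are $2$, $8/7$ and $1$. The lower bounds are unconditional. The algorithm attaining the last rate also attains it in arithmetic operations per rating.

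## 1 Introduction

Most users of an e-commerce platform give few ratings, so graph-based fraud detectors smooth their scores toward priors. Without labels, the right amount of smoothing is unknown. Rev2 [10] therefore averages over many settings, and its preliminary version FairJudge [9] uses 1296 runs. Tang and Wong [17] identify this ensemble as the obstacle to scalability. Their algorithm AdaptFD lets each entity set its own coefficients during one run, and they report a speedup of up to 560 times.

AdaptFD changes the scores as well as the way they are computed. This leaves open whether entity-level adaptivity can give such a speedup without loss. One run converges in $O(\log(1/\varepsilon))$ iterations. Could a cleverer adaptive run return the ensemble's own scores about as quickly?

We show that it cannot, and we find the exact exponents. Our contributions, for the FairJudge equations with $d\le 4$ varying weights, are as follows:

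- We prove lower bounds for all message-passing algorithms, allowing arbitrary local computation and global averages. Deterministic adaptivity gains no power of $1/\varepsilon$ over a fixed grid of runs. Randomized adaptivity costs at least $\varepsilon^{-2d/(d+4)+o(1)}$.
- We give an algorithm that meets this bound, using $\tilde O(\varepsilon^{-2d/(d+4)})$ arithmetic operations per rating.
- We show that a weighted average of runs needs $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ runs in the worst case, even if chosen with full knowledge of the network.

For $d=4$, where the best graph-level method has worst-case cost $K$, the best entity-level method thus has cost $K^{7/8\pm o(1)}$. These results concern the computation of scores. They do not dispute the measurements or the detection accuracy reported in [17].

## 2 Related Work

We review earlier analyses of rating scores, and then the tools we use.

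### 2.1 Graph-based Fraud Scoring

Geometric convergence at one parameter setting is known for bias and prestige [13], for reputation-based ranking [11] and for FairJudge [9]. The analysis in [9] treats the number of runs as a constant. Boldi [3] averages PageRank over its damping factor, using the linearity of PageRank.

However, rating scores depend on absolute deviations and are not linear. We know of no earlier lower bound on the cost of their ensemble average.

### 2.2 Quadrature and Communication

Our three exponents are familiar from the deterministic, nonadaptive randomized and adaptive randomized quadrature of one convex function [8, 15]. Those results count queries to a black box. The closest communication result is by Gopalan et al. [6], who obtain the exponent $2/5$ for two-party estimation of $\mathbb E|x-y|$, with a lower bound from Gap-Hamming [4]. We also reduce from Gap-Hamming, by the standard simulation across a cut [5].

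Our upper bounds use control variates [1], adaptive dyadic partitions [2], antithetic stratified sampling [7] and control functions for differences of convex functions [18]. Our lower bounds embed norm-constrained neural networks in rating networks. The exponent $2d/(d+3)$ governs shallow networks of this kind [12, 16]. Deep ones are studied in [14], and depth is known to enlarge the class [19]. We need exact sign patterns from such networks, and construct them directly.

However, query bounds do not settle our problem. An algorithm may send messages that are not function values, and a tailored ensemble already knows every integrand. Conversely, all users share each run, so runs cannot be placed adaptively for each user.

## 3 Problem Formulation

In this section, we define the ensemble score and two measures of its cost.

### 3.1 Preliminaries

A rating network is a bipartite graph of users and items, with $m$ ratings $w(r)\in[-1,1]$. Each node $v$ has degree $n_v\ge1$ and a behavior prior $\pi(v)\in[0,1]$, which we treat as input. Given trustworthiness values $T(r)$, let $X(u)$ be the mean of $T(r)$ over the ratings of user $u$. Let $Y(p)$ be the mean of $w(r)T(r)$ over the ratings of item $p$. With $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$, the equations of [9] for fairness, quality and trustworthiness are

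$$F(u)=\frac{n_uX(u)+\alpha_1/2+\alpha_2\pi(u)}{n_u+\alpha},\tag{1}$$

$$Q(p)=\frac{n_pY(p)+\beta_2\pi(p)}{n_p+\beta},\tag{2}$$

$$T(r)=\frac{F(u)}2+\frac12-\frac{|w(r)-Q(p)|}4,\qquad r=(u,p).\tag{3}$$

As in [9], the four weights lie in $[0,5]$. Any $d\in\{1,2,3,4\}$ of them vary, and the others are fixed. We write the varying weights as $5\theta$, with $\theta\in\Theta=[0,1]^d$.

The update of $T$ preserves $[0,1]$ and is a $3/4$-contraction in the maximum norm. It therefore defines unique scores $F_\theta(u)$. Superscript $k$ denotes the $k$-th iterate from $T^0=1$. For $k_*=\lceil\log_{4/3}(1/\varepsilon)\rceil$ we have $|F^{k_*}_\theta(u)-F_\theta(u)|\le\varepsilon$.

**Definition 1 (Ensemble Reproduction Problem).** *Given a rating network and $\varepsilon$, compute $\bar F(u)=\int_\Theta F_\theta(u)\,d\theta$ to within $\varepsilon$ for every user $u$.*

Throughout, $\varepsilon$ is sufficiently small and $\tilde O$ hides powers of $\log(m/\varepsilon)$. Randomized methods must succeed for all users at once with probability at least $9/10$.

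### 3.2 Metrics

**Runs** measure graph-level ensembles. An ensemble with $K$ runs outputs $\sum_{i\le K}c_iF_{\theta^{(i)}}(u)$, where $c_i\ge0$ and $\sum c_i=1$. It is *fixed* if its points and weights depend only on $\varepsilon$. It is *tailored* if they may depend on the whole network.

**Cost** measures entity-level algorithms. Each node knows its identifier, prior and incident ratings, and the numbers of users, items and ratings. In one iteration, it sends $B$ bits along each incident rating and contributes an integer to a global sum. All nodes learn this sum modulo $2^B$. Local memory and computation are unrestricted, random bits are shared, and all nodes stop together. The cost is $B$ times the number of iterations.

AdaptFD at finite precision is such an algorithm, with the global sums supplying its default values. An ensemble of $K$ runs can be evaluated at cost $O(K\log^2(1/\varepsilon))$.

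## 4 Methodology

We first describe how the scores depend on $\theta$, and then derive the upper bounds. All proofs are in the Appendix.

### 4.1 Regularity

An absolute value can double the curvature of a function. In (3), fairness has coefficient $1/2$ and the absolute value has coefficient $1/4$. Since $1/2+2\cdot1/4=1$, curvature grows only additively over the iterations.

For a cube $I$, let $e(f,I)$ be the $L^2(I)$ distance from $f$ to the affine functions.

**Lemma 1.** *Let $f$ be any of $T^k(r),X^k(u),Y^k(p),F^k(u),Q^k(p)$, as a function of $\theta$. Then $f$ is $O(1)$-Lipschitz and is a difference of two convex $O(k+1)$-Lipschitz functions. For the partition of $\Theta$ into cubes of side $h$,*

$$\sum_I e(f,I)=O\big((k+1)\,h^{2-d/2}\big).\tag{4}$$

*The constants do not depend on the network.*

**Theorem 2.** *A fixed midpoint grid solves the problem with $\tilde O(\varepsilon^{-d/2})$ runs. A random ensemble, and hence a tailored one, solves it with $\tilde O(\varepsilon^{-2d/(d+3)})$ runs.*

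### 4.2 Entity-Level Compression

Different scores bend in different parts of $\Theta$, so each entity should keep its own partition. Let $J=\lceil2\log_2(1/\varepsilon)\rceil$. The procedure $\mathrm{Compress}(g)$ starts from $\Theta$. It splits a dyadic cube $I$ into its $2^d$ children whenever $e(g,I)>\varepsilon$ and $I$ has depth less than $J$. It returns the best affine approximation to $g$ on each leaf.

Compression is applied repeatedly to inexact inputs, so it must not amplify their errors much. Write $\|\cdot\|$ for the norm of $L^2(\Theta)$.

**Lemma 3.** *There is $M=\tilde O(\varepsilon^{-2d/(d+4)})$, independent of the network, such that for every $f$ in Lemma 1 with $k\le k_*$ and every $g\in L^2(\Theta)$,*

$$\|\mathrm{Compress}(g)-f\|\le\tfrac{10}9\|g-f\|+\varepsilon\sqrt M .$$

*The procedure visits $O(M+J\|g-f\|^2/\varepsilon^2)$ cubes.*

### 4.3 The Algorithm

**Algorithm 1.** Hatted quantities are functions of $\theta$.

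1. Set $\hat X(u)=X^0(u)$ and $\hat Y(p)=Y^0(p)$.
2. Repeat $k_*$ times:
   - For each rating, substitute $\hat X,\hat Y$ into (1)–(3) and compress the result, obtaining $\hat T(r)$.
   - For each user, compress the mean of $\hat T$ to obtain $\hat X$. For each item, compress the mean of $w\hat T$ to obtain $\hat Y$.
3. Obtain $\hat F(u)$ from $\hat X(u)$ by (1).
4. Draw $O(\log 2m)$ batches of $O(M)$ shared uniform points of $\Theta$. Run $k_*$ ordinary iterations at each point.
5. For each user, output $\int\hat F(u)$ plus the median of the batch means of $F^{k_*}_\theta(u)-\hat F_\theta(u)$.

**Theorem 4.** *Algorithm 1, run with $\varepsilon$ divided by a suitable constant, solves the problem at cost $\tilde O(\varepsilon^{-2d/(d+4)})$. It uses $\tilde O(m\,\varepsilon^{-2d/(d+4)})$ arithmetic operations in total.*

## 5 Lower Bounds

This section answers three questions:

- **RQ1.** Can knowledge of the network give a smaller ensemble?
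- **RQ2.** Can another entity-level algorithm do better?
- **RQ3.** Does the difficulty come from the continuous average, or from the rating scale?

### 5.1 Setup

Very simple subnetworks produce the following qualities, for $\pi\in\{0,1\}$:

$$y_\pi=\frac{3+4\beta_2\pi}{7+4\beta},\qquad z_\pi=1-\frac{\alpha_1+2\alpha_2(1-\pi)}{1+3\alpha}.$$

Let $\mathcal N_0=\{0,1,y_0,y_1,z_0,z_1\}$. Let $\mathcal N_{j+1}$ be the uniformly closed convex hull of $\{\pm|g|:g\in\mathcal N_j\}$. A family of functions on $\Theta$ is *tame* if it lies in $C\mathcal N_j$ for a single pair $C,j\ge1$.

**Lemma 5.** *The coordinates $\theta_i$ are tame. Tameness is preserved by finite unions, closed convex hulls, bounded scalar multiples, absolute values, and pairwise sums and products. It is also preserved by $g\mapsto\phi\circ g$, provided that $|\phi|$, $|\phi'|$ and the total variation of $\phi'$ are uniformly bounded on a fixed bounded interval containing the ranges.*

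**Lemma 6.** *For every tame family there is $\kappa>0$ with the following property. For each member $g$ and each large $N$, there is a tree rooted at a user $u$ such that*

$$F_\theta(u)=1-\kappa|g(\theta)|+O(1/N)\quad\text{for all }\theta .$$

*This remains true if the tree is joined to any other network by one further rating of $u$. The tree has depth $O(1)$, size $N^{O(1)}$, ratings in $\{-1,0,1\}$ and priors in $\{0,1\}$. The constants depend only on the family.*

We call this tree a *reader* of $g$.

### 5.2 Tailored Ensembles (RQ1)

**Theorem 7.** *There is a network of size $\varepsilon^{-O(1)}$ on which every ensemble with error at most $\varepsilon$ has $\Omega(\varepsilon^{-2d/(d+3)})$ runs.*

### 5.3 Entity-Level Algorithms (RQ2)

The key step is to store $K$ signs in one score at amplitude almost $K^{-2/d}$. We do this by evaluating a Walsh–Hadamard transform inside the network. Let $H$ denote Hamming distance.

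**Lemma 8.** *Fix an integer $L\ge1$. For a large power of two $b$, put $K=b^{dL}$ and $\delta=b^{-2L-2}/\ln K$. A $1-o(1)$ fraction of the vectors $x\in\{\pm1\}^K$, called flat, have functions $g_x$ with $|g_x|\le\delta$ and*

$$\int_\Theta|g_x-g_y|=\frac{2^{1-dL}}{d+1}\cdot\frac{\delta\,H(x,y)}K .$$

*The functions $g_x$, over all $b$ and all flat $x$, form one tame family.*

**Theorem 9.** *For every $\eta>0$, a randomized entity-level algorithm for the problem has worst-case cost $\Omega(\varepsilon^{-2d/(d+4)+\eta})$. A deterministic one has worst-case cost $\Omega(\varepsilon^{-d/2+\eta})$. Both bounds hold for one designated user, on trees of depth $O(1)$ and size $\varepsilon^{-O(1)}$ with ratings in $\{-1,0,1\}$. All constants may depend on $\eta$.*

A fixed ensemble gives a deterministic algorithm, so both exponents in Theorem 2 are optimal. So is the exponent in Theorem 4.

### 5.4 Finite Ensembles and Binary Ratings (RQ3)

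Finite ensembles are also hard. At sufficient accuracy, running every member is optimal up to logarithms.

**Corollary 10.** *For every $\eta>0$ and infinitely many $K$, reproducing the average over the $K$-point midpoint grid to within $K^{-1/2-2/d-\eta}$ has worst-case cost $\Omega(K)$, even with randomization.*

The neutral rating, on the other hand, cannot be dropped.

**Proposition 11.** *If all ratings are $\pm1$, a fixed ensemble with $O(\log^d(1/\varepsilon))$ runs solves the problem.*

## 6 Conclusion

Entity-level adaptivity reproduces the FairJudge ensemble faster than any weighted average of runs, in the worst case. The gain requires randomization, and with four weights it lowers the exponent only from $8/7$ to $1$. A message-passing detector of polylogarithmic cost must therefore compute different scores on some networks.

The results have limits. The lower bounds apply to ensembles and message passing, not to arbitrary sequential programs. The hard networks are large, so the bounds do not predict speedups on particular datasets. The conference version of Rev2 also varies the mixing weights in (3), which we keep fixed. Its exponents remain open.

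## Appendix

### A.1 Proof of Lemma 1

Equations (1) and (2) have the form $aX+a_0$ and $aY+a_0$. Here $0<a\le1$, and the first two derivatives of $a$ and $a_0$ are bounded by absolute constants. If $\lambda_k$ is the largest Lipschitz constant of any $T^k(r)$, then $\lambda_{k+1}\le\frac34\lambda_k+O(1)$. This proves the first claim.

Say that $\varphi$ *controls* $f$ if $\varphi+f$ and $\varphi-f$ are convex. We use three rules.

1. If $\varphi_i$ controls $f_i$, then $\sum|c_i|\varphi_i$ controls $\sum c_if_i$.
2. If $\varphi$ controls $X$, then $\varphi+C|\theta|^2$ controls $aX+a_0$, and likewise for $Y$. Indeed, along any line we have $|X''|\le\varphi''$ as measures, and $(aX+a_0)''-aX''$ is a bounded function.
3. If $\varphi$ controls $f$, then $2\varphi+|f|$ controls $|f|$. Indeed, $2\varphi$ and $2\varphi+2|f|=2\max(\varphi+f,\varphi-f)$ are convex.

Suppose every $T^k(r)$ has a $\Lambda_k$-Lipschitz control. Applying the rules to (1)–(3) gives controls for $T^{k+1}$ with

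$$\Lambda_{k+1}\le\tfrac12\Lambda_k+\tfrac14\cdot2\Lambda_k+O(1).$$

Thus each $f$ in the lemma has an $O(k+1)$-Lipschitz control $\varphi$, and $f=(\varphi+f)-\varphi$.

Since $e(\cdot,I)$ is a seminorm, it suffices to prove (4) for a convex $\Lambda$-Lipschitz function $\psi$, with $\Lambda$ in place of $k+1$. After extension to $\mathbb R^d$ and mollification, we may assume $\psi$ is smooth. For $d\le4$, the Sobolev space $W^{2,1}$ of a cube embeds in $L^2$. With Poincaré's inequality and scaling, this gives

$$e(\psi,I)\le Ch^{2-d/2}\int_I\|D^2\psi\|_{\rm op}\le Ch^{2-d/2}\int_I\Delta\psi .$$

Finally, $\int_\Theta\Delta\psi\le2d\Lambda$ by the divergence theorem. ∎

### A.2 Proof of Theorem 2

Let $f=F^{k_*}(u)$, and partition $\Theta$ into cubes of side $h$. For a convex function of one variable, the midpoint error on a cell is at most $h^2$ times the increase of the derivative there. These increases telescope. Treating one coordinate at a time and using Lemma 1, the midpoint grid has error $O(k_*h^2)$ on $f$. This gives the first claim.

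For the second, pick a uniform point in each cube $I$, independently, together with its reflection in the center. Give both weight $h^d/2$. This rule is unbiased and is exact for affine functions. Its error on $I$ therefore has mean zero, magnitude $O(h^{d+1})$ and variance at most $h^de(f,I)^2$.

The Lipschitz bound gives $e(f,I)=O(h^{1+d/2})$. By (4), the total variance is $O(k_*h^{d+3})$. Bernstein's inequality and a union bound over the users give error

$$\tilde O(h^{(d+3)/2}+h^{d+1})=\tilde O(h^{(d+3)/2})$$

with probability $9/10$, using $2h^{-d}$ runs. ∎

### A.3 Proof of Lemma 3

Call a dyadic cube *heavy* if $e(f,I)>\varepsilon/2$. By (4), the number of heavy cubes of side $h$ is at most

$$\min\{h^{-d},\,Ck_*h^{2-d/2}/\varepsilon\}\le(Ck_*/\varepsilon)^{2d/(d+4)}=:M_0 .$$

The inequality takes the geometric mean with weights $\frac{4-d}{d+4}$ and $\frac{2d}{d+4}$. Put $M=100(1+2^dJM_0)$.

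A cube that is split is heavy or satisfies $\|g-f\|_{L^2(I)}>\varepsilon/2$. Each depth has at most $4\|g-f\|^2/\varepsilon^2$ cubes of the second kind. This proves the size bound.

Let $\Pi$ be the orthogonal projection onto the functions that are affine on each leaf. Then

$$\|\Pi g-f\|^2=\|\Pi(g-f)\|^2+\sum_{\text{leaves }I}e(f,I)^2 .$$

Consider a leaf with $e(f,I)>10\varepsilon$. Since $|f|\le1$, its depth is less than $J$. Hence $e(g,I)\le\varepsilon$, and so $e(f,I)\le\frac{10}9e(g-f,I)$. These leaves and the first term together contribute at most $(10/9)^2\|g-f\|^2$.

Every other leaf lies in a maximal dyadic cube $I'$ with $e(f,I')\le10\varepsilon$. Such a cube is $\Theta$ or a child of a heavy cube of depth less than $J$, so there are at most $M/100$ of them. The leaves inside $I'$ contribute at most $e(f,I')^2\le100\varepsilon^2$. The remaining contribution is therefore at most $\varepsilon^2M$. ∎

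### A.4 Proof of Theorem 4

*Implementation.* Replace $1/(n+\alpha)$ by the first $O(\log(1/\varepsilon))$ terms of $\sum_{j\ge0}(10-\alpha)^j/(n+10)^{j+1}$, and likewise for $\beta$. The relative error is at most $\varepsilon$. In (3), make this replacement after writing $|w-Q|$ over the denominator $n_p+\beta$. Round priors, transmitted scores and affine coefficients to $O(\log(1/\varepsilon))$ bits. There are at most $2^{dJ}=\varepsilon^{-O(1)}$ leaves, so these changes add $O(\varepsilon)$ to each $L^2$ error, as long as the functions have norm $O(1)$.

*Error bound.* Let $E_k=\max_r\|\hat T(r)-T^k(r)\|$ after $k$ iterations, with $E_0=0$. Two compressions and one $3/4$-contraction separate consecutive values of $\hat T$. By Lemma 3,

$$E_{k+1}\le\left(\tfrac{10}9\right)^2\tfrac34E_k+O(\varepsilon\sqrt M)=\tfrac{25}{27}E_k+O(\varepsilon\sqrt M).$$

By induction, all errors are $O(\varepsilon\sqrt M)=O(1)$, all norms are $O(1)$, and all partitions have $O(JM)$ cubes.

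In particular, the residual in step 5 has variance $O(\varepsilon^2M)$. By Chebyshev's inequality, a batch mean is within $\varepsilon$ of its expectation with probability at least $3/4$. The median fails with probability at most $1/(10m)$. Hence all outputs have error $O(\varepsilon)$ with probability $9/10$.

*Time complexity.* Compression needs only the moments $\int_Ig$, $\int_I\theta_ig$ and $\int_Ig^2$ on the cubes it visits. For a rating, overlay the partitions of its two endpoints. Within a leaf of the overlay, $g$ is a polynomial of degree $O(\log(1/\varepsilon))$ on each side of one hyperplane. Its moments on any cube inside that leaf take $\tilde O(1)$ operations. Moments on larger cubes follow by summing up the tree.

For a node, overlay the trees of its ratings and accumulate their affine pieces from the root downward. This takes time linear in their total size, up to logarithms. Each iteration thus uses $\tilde O(M)$ operations and bits per rating. Steps 3–5 obey the same bound. ∎

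### A.5 Proof of Lemma 5

For $j\ge1$, the set $\mathcal N_j$ is closed, convex and symmetric. It contains $1$, and its members are bounded by $1$. The identity $g=\left|\frac{1+g}2\right|-\left|\frac{1-g}2\right|$ gives $\mathcal N_j\subseteq2\mathcal N_{j+1}$. This proves closure under unions, hulls, multiples, sums and absolute values.

Composition follows from

$$\phi(s)=c_0+c_1s+\tfrac12\int|s-t|\,d\phi'(t),$$

where $c_0,c_1$ are bounded. Taking $\phi(s)=s^2$ gives products by polarization. Taking $\phi(s)=1/s$ gives reciprocals of functions bounded below by a positive constant.

The members of $\mathcal N_0$ are nonnegative, so they lie in $\mathcal N_1$. Put $s_1=1-z_1$ and $s_2=(z_1-z_0)/2$. Then

$$\beta=\frac{3/y_0-7}4,\qquad\beta_2=\frac{3(y_1-y_0)}{4y_0},\qquad\alpha_i=\frac{s_i}{1-3s_1-3s_2}.$$

Here $y_0\ge3/47$, and the last denominator is $1/(1+3\alpha)\ge1/31$. So all four weights are tame. ∎

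### A.6 Proof of Lemma 6

An item-rooted tree *carries* $g$ if its root has quality $g+O(1/N)$ whenever its only connection to the rest of the network is one rating $0$ of the root. At a node with at least $N$ children, the prior terms and the rating to the parent change (1) or (2) by $O(1/N)$. Unspecified priors are $0$. For a rating $s=\pm1$, equation (3) reads

$$T=F/2+1/4+sQ/4.\tag{5}$$

*Users.* Let a user give rating $0$ to $N$ copies of a tree carrying $g$. Then $F=F/2+1/2-|g|/4+O(1/N)$, so

$$F=1-|g|/2+O(1/N).\tag{6}$$

A single item carries $0$. We call the resulting user, whose fairness is $1+O(1/N)$, a *reference user*.

*Items.* Let an item have at least $N$ children, with fairness $F_i$ and ratings $s_i=\pm1$. By (5),

$$Q=\operatorname{mean}_i\,s_i(2F_i+1)/3+O(1/N).\tag{7}$$

We show by induction that $6^{-j}g$ is carried for every $g\in\mathcal N_j$.

*Base case.* An item rated $+1$ by $N$ reference users carries $1$. An item with prior $\pi$ rated $+1$ by one reference user satisfies

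$$(2+\beta)Q=3/4+Q/4+\beta_2\pi+O(1/N),$$

so it carries $y_\pi$. Next, let $N$ users of degree one and prior $\pi$ rate an item $+1$. Up to $O(1/N)$, we have $T=Q=(2F+1)/3$ and $(1+\alpha)F=Q+\alpha_1/2+\alpha_2\pi$. Solving these equations shows that the item carries $z_\pi$.

*Inductive step.* Let $g\in\mathcal N_{j+1}$. Approximate it within $1/N$ by a finite convex combination of functions $\pm|g_i|$ with $g_i\in\mathcal N_j$, and sample $N^3$ terms from this combination. All these functions share one Lipschitz constant. Hoeffding's inequality on a grid of mesh $1/N$ therefore gives a sample with

$$g=\operatorname{mean}_i\,s_i|g_i|+O(1/N)\quad\text{uniformly on }\Theta.$$

Give a new item two raters for each $i$. One is a reference user, who rates it $s_i$. The other is the user (6) built on $6^{-j}g_i$, who rates it $-s_i$. By (7), the item carries $6^{-j-1}g$.

Each level multiplies the size by $N^{O(1)}$. For a family in $C\mathcal N_j$, a last use of (6) proves the lemma with $\kappa=6^{-j}/(2C)$. ∎

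### A.7 Proof of Theorem 7

Let $\mathcal D$ be the family of functions $\max(0,\omega\cdot\theta+t)$ with $|\omega|=1$ and $|t|\le2$. We use [12, Theorem 1], rescaled to the ball of radius $2$. It states that every $f\in H^{(d+3)/2}(\mathbb R^d)$, restricted to that ball, lies in $C\|f\|_{H^{(d+3)/2}}$ times the closed symmetric convex hull of $\mathcal D$. The closure may be taken uniformly, since $\mathcal D$ is uniformly Lipschitz.

The family $\mathcal D$ is tame by Lemma 5. Take the disjoint union of readers, with $N=\lceil1/\varepsilon\rceil$, for an $\varepsilon$-net of $\mathcal D$ in the uniform norm. An ensemble with error $\varepsilon$ on this network integrates every member of $\mathcal D$ with error $O(\varepsilon)$. It therefore integrates every smooth compactly supported $f$ with error $O(\varepsilon\|f\|_{H^{(d+3)/2}})$.

Suppose the ensemble has $K$ runs. Divide $\Theta$ into $n^d$ cubes, where $n=\lceil(2K)^{1/d}\rceil$. At least half have no run in their interior. Let $f$ be the sum of rescaled copies of a fixed nonnegative smooth bump, one inside each such cube. Then $\int f=\Omega(1)$, while the ensemble returns $0$. We have $\|f\|_{H^s}=O(n^s)$ for integers $s\ge0$, and for intermediate $s$ by interpolation. Thus $\varepsilon n^{(d+3)/2}=\Omega(1)$. ∎

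### A.8 Proof of Lemma 8

*Cubes.* Digits $a_1,\dots,a_\ell\in\{0,\dots,b-1\}$ define a level-$\ell$ interval with left endpoint $\sum_{j\le\ell}2a_j(2b)^{-j}$ and length $(2b)^{-\ell}$. The levels are nested, and distinct level-$\ell$ intervals are at least $(2b)^{-\ell}$ apart. A level-$\ell$ cube is a product of $d$ such intervals. It is indexed by $(v_1,\dots,v_\ell)\in V^\ell$, where $V=\{0,\dots,b-1\}^d$. There are $K$ cubes of level $L$, and we index $x$ by them.

*Flat vectors.* View the elements of $V$ as bit strings, and let $\chi_\omega(v)=(-1)^{\langle\omega,v\rangle}$. Put $A_L=x$ and

$$A_{\ell-1}(v_{<\ell};\omega_{\ge\ell})=b^{-d/2}\sum_{v_\ell\in V}\chi_{\omega_\ell}(v_\ell)\,A_\ell(v_{\le\ell};\omega_{>\ell}).$$

Call $x$ flat if all entries of $A_0,\dots,A_L$ have magnitude at most $\ln K$. Each entry is a linear form in $x$ with a unit coefficient vector. By Hoeffding's inequality, a uniform $x$ fails to be flat with probability at most $2(L+1)Ke^{-(\ln K)^2/2}=o(1)$.

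*Multiplying signs.* The operation

$$s\odot t=\tfrac12(|s+t|-|s-t|)=\operatorname{sgn}(st)\min(|s|,|t|)$$

preserves tameness. Assign a value $\pm b^{-2\ell}$ to each level-$\ell$ interval, interpolate linearly across the gaps, and extend by a constant at the end. There are fewer than $b^\ell$ gaps, each with slope at most $2b^{-2\ell}(2b)^\ell$ in magnitude. So the derivative has total variation at most $2^{\ell+2}$.

By Lemma 5, these functions of one coordinate are tame, uniformly in $b$. The character $\chi_\omega$ is a product over the $d$ coordinates. Combining $d$ such functions by $\odot$ therefore gives a tame family $W_{\ell,\omega}$, equal to $b^{-2\ell}\chi_\omega(v_\ell)$ on each level-$\ell$ cube.

*Inverting the transform.* Put $\delta_\ell=\delta b^{(L-\ell)d/2}$. Since $d\le4$,

$$\delta_{\ell-1}\ln K\le b^{-2L-2+2(L-\ell+1)}=b^{-2\ell}.\tag{8}$$

For flat $x$, let $S_0^{\omega_{\ge1}}$ be the constant function $\delta_0A_0(\omega_{\ge1})$, and define

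$$S_\ell^{\omega_{>\ell}}=b^{-d}\sum_{\omega_\ell\in V}S_{\ell-1}^{\omega_{\ge\ell}}\odot W_{\ell,\omega_\ell}.$$

The initial constants are bounded by $1$, and each of the $L$ steps is one $\odot$ followed by an average. So all these functions form a tame family.

We claim that $S_\ell=\delta_\ell A_\ell$ on the level-$\ell$ cubes. Assume this for $\ell-1$. By flatness and (8), the operation $\odot W_{\ell,\omega_\ell}$ multiplies $S_{\ell-1}$ by $\chi_{\omega_\ell}(v_\ell)$ on a level-$\ell$ cube. Orthogonality of the characters then gives $S_\ell=b^{-d/2}\delta_{\ell-1}A_\ell=\delta_\ell A_\ell$. In particular, $S_L=\delta x_v$ on cube $v$.

*Clipping.* Take the function of one variable that is a symmetric tent of height $\delta$ on each level-$L$ interval and zero elsewhere. Its derivative has total variation $O(\delta b^L(2b)^L)=O(2^L)$. Let $Z$ be the $\odot$-product, that is, the minimum, of its values at the $d$ coordinates. Then $Z$ is tame and vanishes outside the level-$L$ cubes. Its integral on each of them is $\delta(2b)^{-dL}/(d+1)$.

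The function $g_x=S_L\odot Z$ equals $x_vZ$ on cube $v$ and is zero elsewhere. The stated identity follows. ∎

### A.9 Proof of Theorem 9

Fix $L$ large in terms of $\eta$, and use the notation of Lemma 8. Let $D=(1+2\alpha)(5+2\beta)$. The functions $1+Dg_x$ are tame, and are positive for large $b$.

*The network.* For flat $x$ and $y$, take readers of $1+Dg_x$ and $1+Dg_y$, with roots $u_A$ and $u_B$. Add an item $p_*$ and a user $u_*$, both with prior $0$. Let $u_A$, $u_B$ and $u_*$ rate $p_*$ with $+1$, $-1$ and $0$. Equations (1)–(3) give exactly

$$Q(p_*)=\frac{F(u_A)-F(u_B)}{5+2\beta},\qquad F(u_*)=\frac{1+\alpha_1-|Q(p_*)|/2}{1+2\alpha}.$$

By Lemma 6,

$$F_\theta(u_*)=\frac{1+\alpha_1}{1+2\alpha}-\frac\kappa2|g_x-g_y|+O(1/N).$$

Take $N$ to be a large constant times $1/\varepsilon$. By Lemma 8, there are constants $F_0$ and $c>0$, independent of $b$, $x$ and $y$, with

$$\left|\bar F(u_*)-F_0+c\,\delta\,H(x,y)/K\right|\le\varepsilon.\tag{9}$$

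The network is a tree of the stated depth and size.

*Simulation.* Alice, who holds $x$, simulates the first reader. Bob, who holds $y$, simulates the rest. They first exchange their node and rating counts, using $O(\log(1/\varepsilon))$ bits. This also lets them choose distinct identifiers. Only the rating $(u_A,p_*)$ joins their parts, and each global sum needs only their two partial sums. So an algorithm of cost $\Gamma$ lets Bob estimate $c\delta H(x,y)/K$ to within $2\varepsilon$ after $O(\Gamma+\log(1/\varepsilon))$ bits of communication.

*Randomized algorithms.* By [4], distinguishing $H(x,y)\ge K/2+\sqrt K$ from $H(x,y)\le K/2-\sqrt K$ with success probability $2/3$ requires $\Omega(K)$ bits, even with public coins. Given such inputs, the players multiply both coordinatewise by one shared uniform sign vector. This preserves their distance and makes both flat with probability $1-o(1)$. If either is not flat, they abort.

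Let $b$ be the largest power of two with $c\delta/\sqrt K\ge3\varepsilon$. The simulation then decides the instance with probability at least $9/10-o(1)$. Since

$$\delta/\sqrt K=K^{-2/d-1/2-2/(dL)}/\ln K,$$

we have $K=\Omega(\varepsilon^{-2d/(d+4)+\eta})$, and hence $\Gamma=\Omega(K)$.

*Deterministic algorithms.* At least $2^{K-1}$ vectors are flat, and a Hamming ball of radius $K/4$ has at most $2^{0.82K}$ elements. Greedy selection gives $2^{\Omega(K)}$ flat vectors at pairwise distance at least $K/4$.

Let $b$ be the largest power of two with $c\delta\ge20\varepsilon$. The simulation then decides equality on this set, which requires $\Omega(K)$ bits deterministically. Now $K=\Omega(\varepsilon^{-d/2+\eta})$. ∎

### A.10 Proofs of Corollary 10 and Proposition 11

For the corollary, use the midpoint grid with $(2b)^{dL}$ points, which is $2^{dL}$ times the length of $x$. The level-$L$ cubes are cells of this grid, and $Z=\delta$ at their centers. The grid average of $|g_x-g_y|$ is therefore $2\delta H(x,y)(2b)^{-dL}$. So (9) holds for the grid average, with another constant $c$. For $2/(dL)<\eta$ and large $b$, the stated accuracy suffices for the Gap-Hamming reduction. ∎

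For the proposition, (5) makes the system linear in $T$. Allow complex weights in a fixed bounded neighborhood of the parameter box on which $\operatorname{Re}\alpha,\operatorname{Re}\beta\ge-1/7$. There, $|n/(n+\alpha)|$ and $|n/(n+\beta)|$ are at most $7/6$. The linear part of the update has maximum norm at most $\frac34\cdot\frac76=\frac78$.

By the Neumann series, $F_\theta(u)$ is holomorphic on this neighborhood and bounded independently of the network. The tensor Gauss–Legendre rule with $q$ points per coordinate has positive weights and error $e^{-\Omega(q)}$ on such functions. Take $q=O(\log(1/\varepsilon))$. ∎
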